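# A Short Proof of the Exact Neighborhood Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a linear cost be maximized over a finite set of points, each of which is the unique optimum for some cost vector. Savage, Weiner and Krone showed that local optimality implies global optimality for every cost vector exactly when each neighborhood contains all the polytopal neighbors of its solution. We prove this theorem from the definitions, with one paragraph for each direction. Sufficiency follows from a single ratio test in which ties are harmless. Necessity follows from the classical shortest-vector argument.

## I. Introduction

A local search moves from a feasible solution to a better one in its neighborhood, and stops when there is none. Small neighborhoods make each step cheap, but they may let the search stop short of the optimum. It is therefore natural to ask which solutions a neighborhood must contain if this is never to happen.

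Savage, Weiner and Krone (10) answered the question for linear costs on the vertices of a polytope: the neighborhood must contain the adjacent vertices, and these are enough. The subject is developed further in (7,8,9,11). The proof in (10) shows that the directions from one solution to the others are pairwise non-parallel. It then discards redundant directions one at a time, and applies the Minkowski-Farkas lemma, which it proves by induction. Shorter proofs of sufficiency use a vertex figure (12) or a parametric objective (2). The first of these rests on facts about the faces of a polytope, and the second needs an extra step to resolve ties.

The proof given here needs none of these auxiliary results and no rule for ties. We start from a cost vector for which the current solution is best, and tilt it toward the given cost vector, as in (2). The simplification is to stop *before* any other solution catches up, at a moment when the current solution still leads by a fixed positive margin. Every solution in second place at that moment is an improving neighbor.

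## II. Linear Problems and Exact Neighborhoods

A *discrete linear optimization* (DLO) problem is given by a finite set $S \subset R^n$ of *solutions*. For a *parameter* $x \in R^n$, we seek a solution $s$ maximizing $x\cdot s$. We call $t$ *better* than $s$ if $x\cdot t > x\cdot s$. As in (10), the definition of a DLO problem includes the following assumption.

**(A)** Each solution is the unique optimum for some parameter.

A convex combination of worse solutions is itself worse, so (A) gives

**(B)** No solution is a convex combination of other solutions.

**Definition:** A *neighborhood structure* $N$ assigns a set $N(s) \subseteq S$ to each $s\in S$. It is *exact* if, for all $x$ and $s$, the solution $s$ is optimal whenever no member of $N(s)$ is better than $s$.

**Definition:** The *O-neighborhood* $O(s)$ consists of the solutions $t \ne s$ that admit no representation

$$t-s=\sum_{u\ne s,t} a_u\,(u-s), \qquad a_u\ge 0. \tag{$*$}$$

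Here and below $u$ ranges over $S$. This is the definition in (10), where $t-s$ is said to be extreme among the differences $u-s$.

Section III proves two lemmas, one for each direction of the theorem. Section IV states the theorem and derives some consequences. Section V compares the proof with earlier ones.

## III. Improving Neighbors

**Lemma 1:** If some solution is better than $s$ for the parameter $x$, then some member of $O(s)$ is better than $s$ for $x$.

**Proof:** By (A) and scaling, choose $y$ with $y\cdot(s-u)>1$ for all $u\ne s$. Let $\lambda$ increase from $0$, and consider the finitely many *gaps*

$$(y+\lambda x)\cdot(s-u), \qquad u\ne s.$$

They are affine in $\lambda$, they all start above $1$, and by hypothesis at least one decreases. Stop at the first $\lambda$ for which some gap equals $1$, and let $t$ be any solution with this gap. Its gap has decreased, so $t$ is better than $s$ for $x$. Suppose $(*)$ holds. All gaps are at least $1$, so the inner product of $(*)$ with $-(y+\lambda x)$ gives $1\ge\sum a_u$. But then

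$$t=\Big(1-\sum a_u\Big)s+\sum a_u u$$

is a convex combination of other solutions, contrary to (B). Hence $t\in O(s)$.

QED

The next lemma is a case of Gordan's theorem (3). We prove it by the familiar nearest-point method, as in (6).

**Lemma 2:** If $t\in O(s)$, there is a parameter $x$ such that $x\cdot t>x\cdot s>x\cdot u$ for all $u\ne s,t$.

**Proof:** Let $W$ consist of $t-s$ and the vectors $s-u$ for $u\ne s,t$. The convex hull of $W$ is compact, so it contains a shortest vector

$$x=b\,(t-s)+\sum_{u\ne s,t} b_u\,(s-u), \qquad b,\,b_u\ge0,\quad b+\sum b_u=1.$$

If $x=0$, then either $b>0$ and division by $b$ gives $(*)$, or $b=0$ and $s=\sum b_u u$ violates (B). So $x\ne0$. For $w\in W$, the function $|x+\theta(w-x)|^2$ on $0\le\theta\le1$ is least at $\theta=0$. Its derivative there, $2x\cdot(w-x)$, is therefore nonnegative. Thus $x\cdot w\ge|x|^2>0$ for all $w\in W$, and these are the required inequalities.

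QED

## IV. The Minimal Exact Structure

**Theorem 1** (Savage, Weiner and Krone): A neighborhood structure $N$ for a DLO problem is exact if and only if $O(s)\subseteq N(s)$ for every $s\in S$. In particular, $O$ is the unique minimal exact neighborhood structure.

**Proof:** If the inclusions hold, $N$ is exact by Lemma 1. If some $t\in O(s)$ is missing from $N(s)$, Lemma 2 gives a parameter for which $t$ is the only solution better than $s$. Then $s$ is not optimal although no member of $N(s)$ is better, so $N$ is not exact.

QED

This completes the proof of the main theorem. Lemma 2 also gives the symmetry of the O-neighborhoods and their description by second-best solutions, both of which are proved separately in (10).

**Theorem 2:** For distinct solutions $s$ and $t$ of a DLO problem, the following are equivalent.

a) $t\in O(s)$.

b) For some $x$, $\;x\cdot t>x\cdot s>x\cdot u$ for all $u\ne s,t$.

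c) For some $z$, $\;z\cdot t=z\cdot s>z\cdot u$ for all $u\ne s,t$.

**Proof:** Lemma 2 says that (a) implies (b). Given (b), let $s$ be the unique optimum for $y$, and put

$$z=x+\frac{x\cdot(t-s)}{y\cdot(s-t)}\,y .$$

Then $z\cdot t=z\cdot s$. The coefficient of $y$ is positive, so $s$ remains better than every other $u$, and (c) holds. Given (c), the inner product of $(*)$ with $z$ would force every $a_u$ to vanish, so that $t=s$. Hence (c) implies (a).

QED

**Corollary:** In a DLO problem, $t\in O(s)$ if and only if $s\in O(t)$, and this holds exactly when the segment from $s$ to $t$ is an edge of the convex hull of $S$.

**Proof:** Condition (c) is symmetric in $s$ and $t$, and it says that the segment is a face of the convex hull.

QED

## V. Discussion

The closest relative of Lemma 1 is the parametric method of Gass and Saaty (2), also known as the shadow vertex rule; see (1). That method continues until a gap reaches $0$. The solutions that then tie with $s$ need not all be neighbors of $s$.

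For example, let $S=\{0,1\}^2$, $s=(0,0)$, $x=(1,1)$ and $y=(-2,-2)$. The two neighbors of $s$ have gap $2-\lambda$, and the opposite corner has gap $4-2\lambda$. All three gaps reach $0$ together. A proof along these lines must therefore choose among the tied solutions by a second criterion, or else perturb $x$ and show that no two differences $u-s$ are parallel.

Stopping at $1$ removes this step. In the example the gaps are then $1$, $1$ and $2$, so only true neighbors are selected. In general, with $x$, $y$ and $s$ as in the proof of Lemma 1, *every* $u\ne s$ that maximizes

$$\frac{x\cdot(u-s)}{y\cdot(s-u)-1}$$

is an improving member of $O(s)$. Without the $-1$, this is the shadow vertex ratio.

The usual geometric proof (12, Lemma 3.6) also uses a hyperplane that cuts $s$ off from the other vertices. It needs two facts about the resulting section: that it is the convex hull of its vertices, and that those vertices come from the edges at $s$. In (10) the corresponding work is done by the lemmas on non-parallel sets and minimum generators. Here all of it is replaced by the inequality $\sum a_u\le1$.

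Several ingredients are old. That a second-best vertex is adjacent to the best one is the first step of Murty's ranking method (5). According to (10), Theorem 1 is obtained in (8,11) with a second-best property as the definition of $O(s)$. We know those arguments only through that description. To pass from such a definition to the one by $(*)$, one still needs a separation argument. Lemma 2 supplies it, and we claim no novelty for its method. Because it works in a convex hull, it does not require the closedness of a finitely generated cone, which nearest-point proofs of Farkas' lemma must first establish (4).

What we have not found in earlier work is the proof of Lemma 1 by stopping at a positive margin. It is this step that reduces the whole theorem to two independent paragraphs.
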